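# Direct Transitions between Adjacent Critical Regions Can Require Linearly Many Extra Levels of the Combinatorial Tree

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a degenerate multi-parametric quadratic program (mpQP), the optimal active sets of two adjacent critical regions can differ in many constraints. Combinatorial solvers link them through intermediate optimal sets, changing one constraint at a time. We call such a transition direct if no constraint changes twice, and ask how deep in the combinatorial tree a direct transition has to go. For a strictly convex mpQP with $m$ decision variables, we prove that level $m+\lceil m/2\rceil$ suffices whenever the two regions intersect and each of the two sets has linearly independent gradients. We also prove that level $m+\lfloor (m+6)/12\rfloor$ can be necessary, even with one parameter, $2m$ constraints and two full-dimensional regions. The worst-case number of extra levels is therefore of order $m$. In geometric terms, the nonrevisiting path conjecture for simple $m$-polytopes remains false when paths may cross all faces of dimension less than $\lfloor (m+6)/12\rfloor$. The construction rests on six linear equations and can be checked by hand. It also gives a counterexample to the $d$-step conjecture in dimension 18.**

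## I. INTRODUCTION

The optimizer of a strictly convex multi-parametric quadratic program (mpQP) is piecewise affine, which is the basis of explicit model predictive control [2]. Each piece is valid on a critical region (CR) determined by an optimal active set. Geometric methods find these sets by crossing facets in the parameter space [3]. Combinatorial methods search a tree whose $j$th level consists of the candidate sets with $j$ constraints [4]. The methods of [1], [5], [6] shorten this search by generating candidates from sets already known to be optimal.

Without degeneracy, the optimal sets of two adjacent CRs differ in one constraint [3]. With degeneracy they can be disjoint. Ahmadi-Moshkenani, Johansen and Olaru [1, Example 1] examine such a case, taken from [7], with $m=3$ decision variables. They link the two sets by the following optimal sets:

$$\{1,3,6\}\to\{1,3,5,6\}\to\{1,5,6\}\to\{1,2,5,6\}\to\{1,2,5\}\to\{1,2,4,5\}\to\{2,4,5\}. \tag{1}$$

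This sequence is as short as possible, since every constraint changes once. It also goes no deeper than level $m+1$, where the exploration of [1, Remark 2] stops. We ask whether these two properties can always be achieved together and, if not, how many extra levels the first one costs.

The first part of the question contains the $d$-step conjecture of Klee and Walkup [8], applied to the polytope of Lagrange multipliers. Santos [9] disproved that conjecture in dimension 43. Matschke, Santos and Weibel [10] lowered the dimension to 20, the smallest value listed in the recent account [11]. These examples show that one extra level is not always enough. Their Cartesian products show nothing more, because the factors can be traversed one after another.

Single exchanges between two simplices containing the origin are studied in [12], where a quasi-polynomial bound on their number is proved. According to [11], polytopes of superpolynomial diameter have now been constructed [13]. These results concern paths along edges, whereas $r$ extra levels allow a path to cross faces of dimension $r$. Section IV explains what diameter bounds imply in this setting.

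This paper shows that the worst-case number of extra levels lies between $\lfloor (m+6)/12\rfloor$ and $\lceil m/2\rceil$. The main contribution is the lower bound, which also gives a trade-off between length and depth. Its building block is a one-sided, unbounded simplification of the twisted configurations in [9], [10]. The new step is to couple many blocks through one shared scalar, so that they cannot be traversed one after another. The final perturbation is a version of the strong $d$-step theorem of [9].

Section II gives the definitions and a pivoting lemma. Section III proves the two bounds. Section IV compares them with known results, and Section V concludes. The perturbation is carried out in the Appendix.

## II. TRANSITIONS IN THE COMBINATORIAL TREE

We study the problem

$$\min_z\ \tfrac12 z^THz\quad\text{s.t.}\quad Gz\le Sx+W, \tag{2}$$

where $z\in\mathbb R^m$, $x\in\mathbb R^n$ and $H$ is positive definite. An index set used as a superscript selects rows. The support of a vector is the set of indices of its nonzero entries.

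**Definition 1. Optimal active set:** A set $\mathcal C$ of constraint indices is *optimal* if there are $x$, $z$ and $\lambda^{\mathcal C}\ge0$ with

$$Hz+(G^{\mathcal C})^T\lambda^{\mathcal C}=0,\qquad G^{\mathcal C}z=S^{\mathcal C}x+W^{\mathcal C},\qquad Gz\le Sx+W. \tag{3}$$

Its critical region $CR_{\mathcal C}$ is the set of all such $x$, and its *level* is $|\mathcal C|$.

This is the optimality test of [1, Eq. (6)]. It admits zero multipliers, zero slacks and lower-dimensional regions.

**Definition 2. Constraint qualifications:** The set $\mathcal C$ satisfies the *linear independence constraint qualification* (LICQ) if $G^{\mathcal C}$ has full row rank. *Strict complementary slackness* (SCS) holds at a solution of (3) if $\lambda^{\mathcal C}>0$ and all constraints outside $\mathcal C$ hold strictly.

**Definition 3. Transition:** A *transition* from $\mathcal A$ to $\mathcal B$ is a sequence of optimal sets $\mathcal A=\mathcal C_0,\mathcal C_1,\dots,\mathcal C_\ell=\mathcal B$ in which each step adds or removes one index. Its *length* is $\ell$ and its *depth* is $\max_p|\mathcal C_p|$. It is *direct* if no index changes twice, that is, if $\ell=|\mathcal A\setminus\mathcal B|+|\mathcal B\setminus\mathcal A|$.

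**Definition 4. Extra depth:** Let $\omega(m)$ be the least integer $r\ge0$ with the following property. In every problem (2) with $m$ decision variables, any two optimal sets that satisfy LICQ and have intersecting CRs are joined by a direct transition of depth at most $m+r$.

Let $\mathcal A,\mathcal B$ be two such sets. Choose $x_0\in CR_{\mathcal A}\cap CR_{\mathcal B}$ and let $z_0$ be the unique optimizer at $x_0$. All constraints in $\mathcal U=\mathcal A\cup\mathcal B$ hold with equality at $(z_0,x_0)$. Define

$$\Lambda=\{\lambda\in\mathbb R^{\mathcal U}:\ \lambda\ge0,\ (G^{\mathcal U})^T\lambda=-Hz_0\},\qquad \rho=\operatorname{rank}G^{\mathcal U}\le m .$$

By (3), every subset of $\mathcal U$ that contains the support of a point of $\Lambda$ is optimal. Such a subset is a *feasible basis* if it consists of $\rho$ independent rows. The next lemma is standard in linear programming.

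**Lemma 1.** *There are feasible bases $\mathcal D_0,\dots,\mathcal D_N$ with $\mathcal A\subseteq\mathcal D_0$ and $\mathcal B\subseteq\mathcal D_N$, each obtained from its predecessor by exchanging one index.*

*Proof:* By LICQ, $\mathcal A$ and $\mathcal B$ extend to feasible bases. Each feasible basis supports exactly one point of $\Lambda$, which is a vertex. Two bases supporting the same vertex are linked by Steinitz exchanges that retain its support. The graph of the pointed polyhedron $\Lambda$ is connected, so it remains to cross an edge.

Let its end points have supports $\mathcal P$ and $\mathcal P'$. The rows in $\mathcal P\cup\mathcal P'$ have one linear dependence up to scale, given by the difference of the end points. Extend $\mathcal P\cup\mathcal P'$ to a set $\mathcal R\subseteq\mathcal U$ of cardinality $\rho+1$ and rank $\rho$. Both supports are independent, so there are $i\in\mathcal P\setminus\mathcal P'$ and $j\in\mathcal P'\setminus\mathcal P$. Both indices occur in the dependence. Hence $\mathcal R\setminus\{j\}\supseteq\mathcal P$ and $\mathcal R\setminus\{i\}\supseteq\mathcal P'$ are feasible bases that differ by one exchange. ■

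**Remark 1.** Each exchange can be performed as an addition followed by a removal. Thus a transition of depth at most $m+1$ always exists, in which no two consecutive sets violate LICQ. It need not be direct.

## III. DEPTH OF DIRECT TRANSITIONS UNDER DEGENERACY

**Theorem 1 (Upper bound):** *Any two optimal sets of (2) that satisfy LICQ and have intersecting CRs are joined by a direct transition of depth at most $m+\lceil m/2\rceil$.*

*Proof:* For a feasible basis $\mathcal D$, carry out the following stages one index at a time:

$$\mathcal A\ \to\ \mathcal A\cup\mathcal D\ \to\ \mathcal D\cup(\mathcal A\cap\mathcal B)\ \to\ \mathcal B\cup\mathcal D\ \to\ \mathcal B .$$

Every set that occurs lies in $\mathcal U$ and contains $\mathcal A$, $\mathcal D$ or $\mathcal B$, so it is optimal. Only indices of $\mathcal B\setminus\mathcal A$ are added and only indices of $\mathcal A\setminus\mathcal B$ are removed. The transition is therefore direct, and its depth is $\max\{|\mathcal A\cup\mathcal D|,|\mathcal B\cup\mathcal D|\}$. Since $\mathcal D\setminus\mathcal A$ and $\mathcal D\setminus\mathcal B$ are disjoint,

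$$|\mathcal A\cup\mathcal D|+|\mathcal B\cup\mathcal D|\le|\mathcal A|+|\mathcal B|+|\mathcal D|\le3m. \tag{4}$$

Along the sequence of Lemma 1, the number $|\mathcal A\cup\mathcal D_p|$ starts at $\rho\le m$ and changes by at most one in each step. If it reaches $m+\lceil m/2\rceil$, use that basis, for which (4) gives $|\mathcal B\cup\mathcal D_p|\le m+\lfloor m/2\rfloor$. Otherwise use $\mathcal D_N$, for which $|\mathcal B\cup\mathcal D_N|=\rho$. ■

The main result shows that a linear number of extra levels cannot be avoided.

**Theorem 2 (Lower bound):** *Let $m\ge6$ and $k=\lfloor m/6\rfloor$. There is a problem (2) with $m$ decision variables, one parameter, $H=I$ and $2m$ irredundant constraints with rational data, such that:*

*a) The only full-dimensional CRs are $\{x\le0\}$ and $\{x\ge0\}$. Their optimal sets $\mathcal A$ and $\mathcal B$ are disjoint, have $m$ elements each, and satisfy LICQ. SCS holds at every $x\ne0$.*

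*b) Every transition from $\mathcal A$ to $\mathcal B$ of depth at most $m+r$ has length*

$$\ell\ \ge\ 2m+2(k-2r). \tag{5}$$

*In particular, every direct transition has depth at least $m+k/2$.*

The proof uses the following system in $\alpha,\beta\in\mathbb R^5$, which depends on a scalar $t$. We call it a *block*.

$$\begin{aligned}
\alpha_1+\alpha_2-\alpha_3&=3-t, &\qquad \beta_1+\beta_2-\beta_3&=t,\\
\alpha_1+5\beta_1-\beta_4&=12-8t, & \alpha_2+5\beta_2-\beta_5&=12-8t,\\
\beta_2+5\alpha_1-\alpha_4&=8t-12, & \beta_1+5\alpha_2-\alpha_5&=8t-12 .
\end{aligned} \tag{6}$$

Put $c=(12,12,21,72,72)$, whose entries sum to 189. By substitution, the only solution with $\beta=0$ has $t=0$ and $\alpha=c$. The only solution with $\alpha=0$ has $t=3$ and $\beta=c$.

A direct passage from the first solution to the second can only switch entries of $\alpha$ off and entries of $\beta$ on. The next lemma shows that it cannot have minimal support size at both $t=1$ and $t=2$. The reason is that the second line of (6) pairs $\alpha_1$ with $\beta_1$, while the third pairs it with $\beta_2$.

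**Lemma 2.** *Let $(\alpha',\beta')$ and $(\alpha'',\beta'')$ be nonnegative solutions of (6) for $t=1$ and $t=2$, respectively.*

*a) Each of them has at least six positive entries.*

*b) If both have exactly six, then $\alpha'_j=0<\alpha''_j$ for some $j$, or $\beta''_i=0<\beta'_i$ for some $i$.*

*Proof:* Consider any nonnegative solution for $t=1$. The third line of (6) gives $\alpha_4,\alpha_5\ge4$. The other equations read

$$\alpha_1+\alpha_2-\alpha_3=2,\qquad \beta_1+\beta_2-\beta_3=1,\qquad \alpha_i+5\beta_i-\beta_{3+i}=4\quad(i=1,2). \tag{7}$$

In particular, $\alpha_1,\alpha_2$ cannot both vanish, and neither can $\beta_1,\beta_2$. We establish three facts.

(i) *If $\beta_i=0$ for some $i\le3$, then $\alpha_i>0$ and $\alpha_3>0$.* For $i\le2$, (7) gives $\alpha_i\ge4$ and hence $\alpha_3\ge2$. For $i=3$ we have $\beta_1+\beta_2=1$. Adding the last two equations of (7) gives $\alpha_1+\alpha_2\ge3$, and hence $\alpha_3\ge1$.

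(ii) *At most three entries of $\beta$ vanish.* At most two of $\beta_1,\beta_2,\beta_3$ vanish, which proves the claim unless $\beta_4=\beta_5=0$. In that case $\beta_1,\beta_2\le4/5$. Since $\beta_1+\beta_2\ge1$, both are positive.

(iii) *At most four entries of $(\alpha,\beta)$ vanish.* If one of $\beta_1,\beta_2,\beta_3$ vanishes, then by (i) at most one entry of $\alpha$ vanishes, and (ii) applies. Otherwise at most two entries of $\beta$ and at most two entries of $\alpha$ vanish.

The substitution

$$\bar\alpha=(\beta_2,\beta_1,\beta_3,\beta_5,\beta_4),\qquad\bar\beta=\alpha \tag{8}$$

turns a solution for $t=2$ into a solution for $t=1$. Together with (iii), this proves a).

Now let both solutions have exactly four zeros. By (ii), $\alpha'_j=0$ for some $j$, and necessarily $j\le3$. By (8), likewise $\beta''_i=0$ for some $i\le3$. If b) fails, then also $\alpha''_j=0$ and $\beta'_i=0$.

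Fact (i), applied to $\alpha'_j=\beta'_i=0$, gives $j\in\{1,2\}$ and $j\ne i$. The same fact, applied through (8) to $\alpha''_j=\beta''_i=0$, gives $i\in\{1,2\}$ and $j\ne3-i$. These conditions are incompatible. ■

A single block can be passed with one extra index. We now force $k$ blocks to reach $t=1$ together, and then $t=2$ together.

*Proof (Theorem 2):*

*Step 1: Coupling the blocks.* Write $m=6k+e$ with $0\le e\le5$. Let $\lambda\in\mathbb R^{10k+2e}$ consist of $k$ pairs $(\alpha,\beta)\in\mathbb R^5\times\mathbb R^5$ and $e$ pairs of scalars $(a,b)$. Let $\mathcal I_\alpha$ index all entries of type $\alpha$ or $a$, and let $\mathcal I_\beta$ index the others. Define an affine space $V$ by three requirements:

- all $k$ blocks satisfy (6) with one common value $t\in\mathbb R$;
- each scalar pair satisfies $a+b=1$;
- the sum of all entries of $\lambda$ is $\sigma=189k+e$.

The common value $t=\beta_1+\beta_2-\beta_3$ is a linear function $t(\lambda)$.

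Under the first two requirements, one can freely choose $t$, the entries $\alpha_1,\alpha_2,\beta_1,\beta_2$ of each block, and each $a$. These choices determine $\lambda$. Increasing one $\alpha_1$ increases the sum of the entries, so the third requirement removes one dimension. Hence $V$ has dimension $4k+e$ and codimension $m$. Since $\sigma\ne0$, there are vectors $g_j\in\mathbb R^{m-1}$ with

$$V=\Big\{\lambda:\ \sum_j\lambda_jg_j=0,\ \ \sum_j\lambda_j=\sigma\Big\}.$$

Let $P=\{\lambda\in V:\lambda\ge0\}$. An index set $\mathcal E$ contains the support of a point of $P$ if and only if $0\in\operatorname{conv}\{g_j:j\in\mathcal E\}$.

Exactly one point of $V$ is supported in $\mathcal I_\alpha$. It has $t=0$, every $\alpha=c$ and every $a=1$. Uniqueness shows that the points $g_j$, $j\in\mathcal I_\alpha$, are affinely independent. Positivity shows that the origin lies in the relative interior of their convex hull. The same holds for $\mathcal I_\beta$, with $t=3$.

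Lemma 3 in the Appendix now provides disjoint $m$-element sets $\mathcal A,\mathcal B$, rational points $\hat g_i\in\mathbb R^{m-1}$ for $i\in\mathcal A\cup\mathcal B$, and a map $\pi$ with $\pi(\mathcal A)=\mathcal I_\alpha$ and $\pi(\mathcal B)=\mathcal I_\beta$. Each of $\mathcal A$ and $\mathcal B$ indexes a simplex with the origin in its interior. Moreover, for every $\mathcal C\subseteq\mathcal A\cup\mathcal B$,

$$0\in\operatorname{conv}\{\hat g_i:i\in\mathcal C\}\ \Longrightarrow\ 0\in\operatorname{conv}\{g_j:j\in\pi(\mathcal C)\}. \tag{9}$$

*Step 2: The mpQP.* With $z=(z_1,\tilde z)\in\mathbb R\times\mathbb R^{m-1}$ and $x\in\mathbb R$, consider

$$\min_z\ \tfrac12z^Tz\quad\text{s.t.}\quad
\begin{cases}z_1+\hat g_i^T\tilde z\le-1+x,& i\in\mathcal A,\\ z_1+\hat g_i^T\tilde z\le-1-x,& i\in\mathcal B.\end{cases} \tag{10}$$

The point $z^*(x)=(-1-|x|,0)$ is feasible. The constraints that hold there with equality are $\mathcal A$ for $x<0$, $\mathcal B$ for $x>0$, and all constraints for $x=0$. Stationarity at this point reads

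$$\sum_i\lambda_i=1+|x|,\qquad\sum_i\lambda_i\hat g_i=0. \tag{11}$$

On either simplex, the unique solution of (11) is $1+|x|$ times the barycentric coordinates of the origin, which are positive. Thus $z^*(x)$ is the optimizer, and a) follows. Equation (11) also shows that $\mathcal C$ is optimal if and only if $0\in\operatorname{conv}\{\hat g_i:i\in\mathcal C\}$.

All constraints pass through one point of the $(z,x)$-space. The normal $(1,\hat g_i,\mp1)$ of a redundant constraint would therefore be a nonnegative combination of the other normals. The first and last coordinates would make $\hat g_i$ a convex combination of the other vertices of its own simplex. Hence no constraint is redundant.

*Step 3: Two sets on every transition.* Let $\mathcal C_0,\dots,\mathcal C_\ell$ be a transition from $\mathcal A$ to $\mathcal B$ of depth at most $m+r$. Put $\mathcal E_p=\pi(\mathcal C_p)$ and

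$$J_p=\{t(\lambda):\ \lambda\in P,\ \operatorname{supp}\lambda\subseteq\mathcal E_p\}.$$

By (9), each $J_p$ is a nonempty compact interval. One of any two consecutive intervals contains the other. Furthermore, $J_0=\{0\}$ and $J_\ell=\{3\}$.

Let $p'$ be the first index with $\max J_{p'}\ge1$, and let $p''$ be the first with $\max J_{p''}\ge2$. Then $p'\le p''$, $1\in J_{p'}$ and $2\in J_{p''}$. Choose $\lambda',\lambda''\in P$, supported in $\mathcal E_{p'}$ and $\mathcal E_{p''}$ respectively, with $t(\lambda')=1$ and $t(\lambda'')=2$.

*Step 4: Counting.* By Lemma 2a, $\mathcal E_{p'}$ contains at least six indices of every block. It also contains an index of every scalar pair. Since $|\mathcal E_{p'}|\le6k+e+r$, it contains exactly six indices in all but at most $r$ blocks. The same holds for $\mathcal E_{p''}$.

Thus, in at least $k-2r$ blocks, both sets have exactly six indices. In these blocks they coincide with the supports of $\lambda'$ and $\lambda''$. For each such block, Lemma 2b gives one of two cases.

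- Some $j\in\mathcal I_\alpha$ lies in $\mathcal E_{p''}\setminus\mathcal E_{p'}$. Then some $i\in\pi^{-1}(j)$ is present in $\mathcal C_0$, absent from $\mathcal C_{p'}$, present in $\mathcal C_{p''}$ and absent from $\mathcal C_\ell$.
- Some $j\in\mathcal I_\beta$ lies in $\mathcal E_{p'}\setminus\mathcal E_{p''}$. Then some $i\in\pi^{-1}(j)$ is absent from $\mathcal C_0$, present in $\mathcal C_{p'}$, absent from $\mathcal C_{p''}$ and present in $\mathcal C_\ell$.

In both cases constraint $i$ changes at least three times. Different blocks give different constraints, and each of the $2m$ constraints changes at least once. This proves (5). A direct transition has $\ell=2m$, which forces $r\ge k/2$. ■

Since $\lceil k/2\rceil=\lfloor(m+6)/12\rfloor$, the two theorems determine the order of the extra depth.

**Corollary 1.** *For every $m\ge1$,*

$$\left\lfloor\frac{m+6}{12}\right\rfloor\ \le\ \omega(m)\ \le\ \left\lceil\frac m2\right\rceil .$$

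**Remark 2.** The nonnegative solutions of (6) form an unbounded polyhedron, and unbounded counterexamples to the $d$-step bound have been known since [8]. The difficulty has been that a bounding constraint creates shortcuts. Here a single equation, fixing the sum of the entries, bounds all $k$ blocks. It raises the codimension by one, so in Step 4 it can exempt only one block at each of the two values of $t$.

## IV. COMPARISON WITH KNOWN RESULTS

*Case 1: Paths on polytopes.* A continuous path in a polytope is *nonrevisiting* if it never returns to a facet that it has left. The counterexamples of [9], [10] show that such a path may have to enter a face of dimension at least two. Theorem 2 replaces two by a fixed fraction of the dimension.

**Corollary 2.** *Let $m\ge6$ and $k=\lfloor m/6\rfloor$. There is a simple $m$-polytope with $2m$ facets and two vertices $u,v$ such that:*

*a) Every nonrevisiting path from $u$ to $v$ meets the relative interior of a face of dimension at least $k/2$.*

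*b) Every edge path from $u$ to $v$ has at least $m+k-2$ edges.*

*Proof:* Take the polytope of nonnegative solutions of (11) at $x=0$. Let $u,v$ be its vertices with supports $\mathcal A,\mathcal B$. By Lemma 3c, every point has at least $m$ positive entries. Hence all vertices are nondegenerate and the polytope is simple of dimension $m$. A point with $m+r$ positive entries lies in the relative interior of an $r$-face. Each inequality $\lambda_i\ge0$ is tight at exactly one of $u,v$, so these inequalities define $2m$ distinct facets.

Along a nonrevisiting path, each coordinate in $\mathcal B$ vanishes exactly on a closed initial interval, and each coordinate in $\mathcal A$ on a closed final interval. The supports therefore form a finite sequence. By continuity, consecutive supports are nested. Changing one index at a time turns this sequence into a direct transition whose depth is the largest support size. Theorem 2 gives a).

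An edge path with $L$ edges gives a transition of depth $m+1$ and length $2L$. Inequality (5) gives b). ■

For $m=18$ the polytope has 36 facets and diameter at least 19. It violates the $d$-step conjecture in a dimension smaller than the value 20 of [10]. Table I lists further values that follow from Theorems 1 and 2.

**TABLE I:** Bounds on the extra depth, and transition lengths in problem (10)

| $m$ | $\omega(m)$ at least | $\omega(m)$ at most | Direct length | Length at depth $m+1$, at least |
|---|---|---|---|---|
| 18 | 2 | 9 | 36 | 38 |
| 30 | 3 | 15 | 60 | 66 |
| 120 | 10 | 60 | 240 | 276 |
| 600 | 50 | 300 | 1200 | 1396 |

*Case 2: Diameter bounds.* Consider any simple $m$-polytope with $2m$ facets and two vertices on no common facet. After its slacks are scaled to have sum one, it is the multiplier polytope of a problem of the form (10).

A direct transition of depth $m+r$ joins the two vertices through at most $2m$ faces of dimension at most $r$. By Larman's bound [14], their distance is then $O(m^2 2^r)$. With the reduction to this situation in [8], the superpolynomial diameters attributed to [13] imply that $\omega(m)/\log m$ is unbounded. Corollary 1 gives linear growth for all $m$ and does not use [13].

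*Case 3: Combinatorial solvers.* The method of [1] does not assume that direct transitions exist, so Theorem 2 does not contradict it. The theorem shows that the behaviour seen in (1) does not persist for large $m$.

The connectivity proof in the appendix of the arXiv version of [6] does construct a direct transition, in which no two consecutive sets violate LICQ. Such a transition has depth at most $m+1$, and for $m\ge18$ problem (10) has none. That construction therefore fails in general, although the connectivity theorem of [6] remains true by Remark 1.

## V. CONCLUSION

Two optimal sets that satisfy LICQ and have intersecting critical regions can always be linked within level $m+1$. They can also always be linked without changing any constraint twice. In the worst case the second requirement costs a number of extra levels proportional to $m$. Below about $m/12$ extra levels, inequality (5) bounds the unavoidable detour. The results place $\omega(m)/m$ asymptotically between $1/12$ and $1/2$, and the exact constant is not determined here.

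## APPENDIX

### COMPLETING TWO LOWER-DIMENSIONAL SIMPLICES

The following lemma restates, for supports, the splitting and perturbation used in [9, Theorem 2.6].

**Lemma 3.** *Let $\mathcal I_\alpha,\mathcal I_\beta$ be disjoint. Suppose that each indexes an affinely independent family of points $g_j\in\mathbb R^{m-1}$ with the origin in the relative interior of its convex hull. Then there are disjoint $m$-element sets $\mathcal A,\mathcal B$, rational points $\hat g_i$ for $i\in\mathcal A\cup\mathcal B$, and a map $\pi$ with $\pi(\mathcal A)=\mathcal I_\alpha$ and $\pi(\mathcal B)=\mathcal I_\beta$, such that:*

*a) each of $\mathcal A,\mathcal B$ indexes an $(m-1)$-simplex with the origin in its interior;*

*b) implication (9) holds for every $\mathcal C\subseteq\mathcal A\cup\mathcal B$;*

*c) any $m-1$ of the points $\hat g_i$ are linearly independent.*

*Proof:* There are finitely many subfamilies of the $g_j$. Choose $\delta>0$ smaller than every nonzero distance from the origin to the convex hull of such a subfamily. Then b) holds whenever $\|\hat g_i-g_{\pi(i)}\|<\delta$ for all $i$.

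Put $s=m-|\mathcal I_\alpha|$. The affine hull of the first family is a linear subspace of codimension $s$. In a complementary subspace, choose the vertices $h_0,\dots,h_s$ of an $s$-simplex, with sum zero and norms less than $\delta$. Replace one point $g_j$ of the family by the points $g_j+h_0,\dots,g_j+h_s$, and let $\pi$ send their indices to $j$. Keep the other points, with $\pi$ acting as the identity on their indices.

The resulting $m$ points affinely span $\mathbb R^{m-1}$, because their affine hull contains the original family and all directions $h_0,\dots,h_s$. Dividing the barycentric weight of $g_j$ equally among its replacements expresses the origin with positive weights. Treating $\mathcal I_\beta$ in the same way gives a).

Property a) and the strict distance bounds are open conditions. Property c) holds on a dense open set. A sufficiently small perturbation to rational points therefore satisfies all three. ■

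## REFERENCES

[1] P. Ahmadi-Moshkenani, T. A. Johansen, and S. Olaru, "Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions," *IEEE Transactions on Automatic Control*, vol. 63, no. 10, pp. 3221–3231, 2018.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[3] P. Tøndel, T. A. Johansen, and A. Bemporad, "An algorithm for multi-parametric quadratic programming and explicit MPC solutions," *Automatica*, vol. 39, no. 3, pp. 489–497, 2003.

[4] A. Gupta, S. Bhartiya, and P. Nataraj, "A novel approach to multiparametric quadratic programming," *Automatica*, vol. 47, no. 9, pp. 2112–2117, 2011.

[5] R. Oberdieck, N. A. Diangelakis, and E. N. Pistikopoulos, "Explicit model predictive control: A connected-graph approach," *Automatica*, vol. 76, pp. 103–112, 2017.

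[6] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[7] J. Spjøtvold, E. C. Kerrigan, C. N. Jones, P. Tøndel, and T. A. Johansen, "On the facet-to-facet property of solutions to convex parametric quadratic programs," *Automatica*, vol. 42, no. 12, pp. 2209–2214, 2006.

[8] V. Klee and D. W. Walkup, "The $d$-step conjecture for polyhedra of dimension $d<6$," *Acta Mathematica*, vol. 117, pp. 53–78, 1967.

[9] F. Santos, "A counterexample to the Hirsch conjecture," *Annals of Mathematics*, vol. 176, pp. 383–412, 2012.

[10] B. Matschke, F. Santos, and C. Weibel, "The width of five-dimensional prismatoids," *Proceedings of the London Mathematical Society*, vol. 110, pp. 647–672, 2015.

[11] Y. Chen and A. Wiebe, "Non-realizability of 4091 topological prismatoids," arXiv:2611.38348, 2026.

[12] K. Bérczi, K. Knauer, L. P. Montejano, and B. Nádor, "Embracing exchange sequences and oriented matroid polyhedron diameter," arXiv:2606.19573, 2026.

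[13] OpenAI, "Superpolynomial graph diameter of simple polytopes," preprint, November 2026, as cited in [11].

[14] D. G. Larman, "Paths on polytopes," *Proceedings of the London Mathematical Society*, ser. 3, vol. 20, pp. 161–178, 1970.
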